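# The Optimal Integral Probability Boundary of a Learned Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral probability boundary (IPB) bounds the real prevalence of every group in terms of its prevalence under a model. We ask which boundary can be guaranteed when the model is learned from data and every candidate model is wrong. The answer is exact: learning costs as much as post-stratifying the best candidate on the least favorable partition. One estimator meets this limit along the whole boundary, up to squared Hellinger error $O((\log k+\log^2 n)/n)$ for $k$ candidates and $n$ samples. A similar rate holds for classes of finite pseudo-dimension. In the worst case over classes, no estimator improves on the limit at any point, whatever the sample size.

This determines the optimal approximation factor of agnostic density estimation for every bounded $f$-divergence, and the same estimator attains all of these factors. The factor is $\sqrt2$ for Hellinger distance, $2$ for Jensen–Shannon divergence, and $1/a$ for Rényi divergence of order $a<1$. For total variation, the known bound $2\Delta$ sharpens to $2\Delta-\Delta^2$ and extends to infinite classes.

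## 1 Introduction

Generative models are fitted to data that none of the candidates describes exactly. Given a class $\mathcal Q$ and $n$ independent samples from an arbitrary distribution $P$, the usual goal is an estimate $\hat R$ such that

$$D(P\,\|\,\hat R)\le C\inf_{Q\in\mathcal Q}D(P\,\|\,Q)+\varepsilon \tag{1}$$

for a chosen divergence $D$. More data reduces $\varepsilon$, but does not reduce the factor $C$. The best factor is $2$ for total variation (Chan et al., 2014; Bousquet et al., 2019) and $1$ for KL divergence (Yang, 2000). The two results use different estimators.

A single number can hide a large relative error on a rare group. For this reason, Kulynych and Asoodeh (2026) compare distributions using curves. A non-decreasing $g:[0,1]\to[0,1]$ is an *IPB of $P$ w.r.t. $Q$*, over all bounded tests, if

$$\mathbb E_P[f]\le g(\mathbb E_Q[f])\qquad\text{for all } f:\mathcal X\to[0,1].$$

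The smallest such $g$ is the *tight* IPB. They use IPBs to audit a given model, and note that a scalar is more convenient for constructing one. We study the construction problem: *if some unknown member of $\mathcal Q$ has boundary $g$, which boundary can a learned model have?*

The answer involves a standard operation in survey sampling.

**Definition 1.1 (Stratified triple).** Distributions $(P,Q,R)$ on a finite set form a *stratified triple* if the set can be partitioned into groups such that, for each group $G$ and some constant $v_G\ge0$,

$$R(G)=P(G)>0,\qquad Q|_G=v_G\,R|_G .$$

When all $v_G$ are positive, this says that $R=\sum_G P(G)\,Q(\cdot\mid G)$. Thus $R$ is the *post-stratification* of $Q$: the groups are reweighted to their real proportions, and nothing changes within a group.

To treat all divergences at once, we compare pairs of distributions in the manner of Blackwell (1953) and Le Cam (1964). Let $H^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2$, so that $H^2\le \mathrm{TV}\le\sqrt2H$.

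**Definition 1.2.** We write $(P,Q)\preceq_\tau(P',Q')$ if some Markov kernel $\kappa$ satisfies $H^2(P,\kappa P')\le\tau$ and $H^2(Q,\kappa Q')\le\tau$. We omit the subscript when $\tau=0$.

Informally, $P$ and $Q$ are at least as close as $P'$ and $Q'$ in every respect. Since $H$ is a metric that contracts under kernels, these relations can be chained, and the values of $\sqrt\tau$ add.

Throughout, $\mathcal Q$ is a countable class of finite-valued densities w.r.t. a $\sigma$-finite measure $\mu$. We assume nothing about $P$. The *pseudo-dimension* of $\mathcal Q$ is the VC dimension of the sets $\{(x,s):q(x)>s\}$. For $n\ge2$, $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, set

$$\tau=\frac{C_0}{n}\Big(\mathrm{comp}(\mathcal Q)+\log^2n+\log\frac1\delta\Big).$$

Here $\mathrm{comp}(\mathcal Q)=\log k$ for a class of size $k$, and $\mathrm{comp}(\mathcal Q)=d\log n$ for a class of pseudo-dimension $d\geq 1$.

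**Theorem 1.3 (Upper bound).** There is an estimator $\hat R$, depending only on $\mathcal Q$, $\delta$ and the sample, with the following property. For every $P$ and every $Q\in\mathcal Q$, with probability at least $1-\delta$ there is a stratified triple $(P',Q',R')$ such that

$$(P',Q')\preceq_\tau(P,Q)\qquad\text{and}\qquad(P,\hat R)\preceq_\tau(P',R').$$

For a finite class, one event of probability at least $1-\delta$ serves all $Q\in\mathcal Q$.

**Theorem 1.4 (Lower bound).** For every stratified triple $(P',Q',R')$ and every $\varepsilon>0$, there is a finite class $\mathcal Q$ with the following property. For every $n$ and every randomized estimator $\hat R$, there are $P$ and $Q\in\mathcal Q$ such that

$$(P,Q)\preceq(P',Q')\qquad\text{and, with probability at least }1-\varepsilon,\qquad(P',R')\preceq_\varepsilon(P,\hat R).$$

Our contributions are as follows:

1. We identify the optimal IPB of a learned model and the optimal factor in (1) for every bounded $f$-divergence. For such a divergence, the factor is an optimization over $2\times2$ tables.
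2. We give one algorithm that attains all these limits for finite classes, and a reduction from classes of finite pseudo-dimension to finite classes.
3. We compute the limits for the representation of rare groups and for the standard divergences.

## 2 Properties of Post-Stratification

**A one-sided criterion.** Suppose that we test the null hypothesis $R$ against the alternative $Q$ by thresholding the likelihood ratio. The next lemma is the key step. If no such test rejects on real data more often than its nominal level, then $R$ is as good as a post-stratification.

**Lemma 2.1.** Let $P,Q,R$ be distributions on a finite set, with $Q=vR$ for a function $v\ge0$. Suppose that

$$P(v\ge s)\le R(v\ge s)\qquad\text{for all }s. \tag{2}$$

Then there is a stratified triple $(P',Q',R')$, with groups of at most two points, such that $(P',Q')\preceq(P,Q)$ and $(P,R)\preceq(P',R')$.

*Proof.* Discard the points where $P=R=0$. The measures $e_+=(P-R)_+$ and $e_-=(R-P)_+$ have equal mass, and (2) gives $e_+(v\ge s)\le e_-(v\ge s)$. Their quantile coupling $\pi$ is therefore supported on pairs $(x,y)$ with $v(x)\le v(y)$.

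Split each $x$ with $e_+(x)>0$ into pieces of relative sizes $\pi(x,y)/e_+(x)$. Split each $y$ with $e_-(y)>0$ into pieces of relative sizes $\pi(x,y)/e_-(y)$. Apply this kernel to all three distributions, and call the results $P',Q'',R'$. Merging the pieces shows that $(P,R)\preceq(P',R')$.

For each pair with $\pi(x,y)>0$, let its two pieces form a group $G$. On them, $P'-R'$ equals $\pi(x,y)$ and $-\pi(x,y)$, so $P'(G)=R'(G)>0$. Each point with $P=R$ forms its own group.

Consider a two-point group with $Q''(G)>0$. Since $v(x)\le v(y)$,

$$Q''(x\mid G)\le R'(x\mid G)<P'(x\mid G).$$

Hence $R'(\cdot\mid G)=(1-\theta_G)Q''(\cdot\mid G)+\theta_GP'(\cdot\mid G)$ for some $\theta_G\in[0,1)$. Set $\theta_G=0$ on all other groups.

Now resample each point of $G$ from $P'(\cdot\mid G)$ with probability $\theta_G$. This kernel fixes $P'$ and sends $Q''$ to $Q'=\sum_GQ''(G)R'(\cdot\mid G)$. The triple $(P',Q',R')$ is stratified. ∎

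**The optimal boundary.** Define

$$Tg(\alpha)=\sup\big\{\mathbb E_P[f]\ :\ (P,Q,R)\text{ is stratified},\ g\text{ is an IPB of }P\text{ w.r.t. }Q,\ \mathbb E_R[f]\le\alpha\big\}.$$

To express sampling error, let $\Phi_\tau(\alpha)$ be the largest $\beta$ with $H^2(\mathrm{Bern}(\alpha),\mathrm{Bern}(\beta))\le\tau$, and write $g^\tau=\Phi_\tau\circ g\circ\Phi_\tau$. We have

$$\Phi_\tau(\alpha)=\alpha+O\big(\sqrt{\tau\alpha(1-\alpha)}+\tau\big),$$

so the correction is smallest at the extremes.

**Corollary 2.2.** Let $g$ be a tight IPB.

1. If $g$ is an IPB of $P$ w.r.t. some $Q\in\mathcal Q$, then with probability at least $1-\delta$ the curve $(T[g^\tau])^\tau$ is an IPB of $P$ w.r.t. the estimate in Theorem 1.3. As $\tau\to0$, this curve converges to $Tg$ on $(0,1]$.
2. For every $\alpha$ and $\varepsilon>0$ there is a finite class for which the following holds for every $n$ and every estimator. Some $P$ has IPB $g$ w.r.t. a member of the class, and yet with probability at least $1-\varepsilon$ some test has $\mathbb E_{\hat R}[f]\le\alpha+\varepsilon$ and $\mathbb E_P[f]\ge Tg(\alpha)-\varepsilon$.

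The estimator in the first part knows neither $g$ nor $\alpha$. The estimator in the second part may be tailored to both.

**The optimal factor of a divergence.** Call a finite, non-negative divergence *regular* if it satisfies the data-processing inequality and is uniformly continuous in total variation, with a modulus that does not depend on the space. Every bounded $f$-divergence is regular. Call $C$ *achievable* if, for every finite class and all $\varepsilon,\delta>0$, some estimator with some sample size satisfies (1) with probability $1-\delta$ for all $P$.

**Corollary 2.3.** For a regular divergence $D$, the factor $C$ is achievable if and only if

$$D(P\,\|\,R)\le C\,D(P\,\|\,Q)\qquad\text{for every stratified triple }(P,Q,R). \tag{3}$$

In that case the estimator of Theorem 1.3 achieves it, also for classes of finite pseudo-dimension. For a bounded $f$-divergence, it suffices to check (3) on triples with at most two groups of at most two points.

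All proofs not given in the main text are in Appendix A.

## 3 Toy Example: A Rare Group Hidden in a Region

Divide the domain into $100$ large regions of equal size. Candidate $Q_j$ gives mass $0.1$ to region $j$ and mass $1/110$ to each other region, uniformly within regions.

The real distribution $P$ gives every region mass $0.01$. It is uniform within each region except a random one, $j^*$. There it is concentrated on a random subset $S$ that occupies $1/11$ of the region. Then $P\le1.1\,Q_{j^*}$, so the best candidate under-represents no group by more than a factor of $1.1$.

If the regions are large enough that no point is sampled twice, the sample looks uniform. It reveals neither $j^*$ nor the unsampled part of $S$. Any estimator therefore gives that part an expected mass of at most about

$$\tfrac1{100}\cdot\tfrac1{11}\approx0.09\%,$$

although its real prevalence is about $1\%$. A factor of $1.1$ has become a factor of $11$.

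The uniform distribution attains this value, and it is the post-stratification of $Q_{j^*}$ by region. Section 5.1 shows that $11$ is the exact worst case for a group of this size.

## 4 Algorithms

**Learning with a finite class.** By Lemma 2.1, it suffices to find a distribution that the likelihood-ratio test of no candidate rejects too often. These tests depend on the distribution being sought, so we construct it sequentially. Each candidate places bets that increase with its likelihood ratio against the current forecast. We choose the forecast so that the combined bet can gain almost nothing on any outcome.

Let $q_{\rm avg}=\frac1k\sum_jq_j$ and $M=\lceil n\log(kn^2)\rceil$. For $v\ge0$ and $\xi\in[0,1)$, define the bin

$$b(v,\xi)=\lfloor n\log(nv)+\xi\rfloor,\quad\text{clipped to }\{0,\dots,M\}.$$

For a function $h$ on the bins, let $\bar h(v)=\int_0^1h(b(v,\xi))\,d\xi$. This is continuous in $v$, and non-decreasing if $h$ is. The set of *bets* $\mathcal H$ consists of all non-decreasing $h$ with values in

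$$\{0\}\cup\{\pm2^{-i}/16\ :\ i=0,\dots,\lfloor\log_2n\rfloor\}.$$

> **Algorithm 1: Estimation with a finite class**
>
> **Input:** densities $q_1,\dots,q_k$; samples $X_1,\dots,X_n$.
>
> Set $W(j,h)\gets1$ for all $(j,h)\in[k]\times\mathcal H$. For $t=1,\dots,n$:
>
> 1. Normalize $W$ to a probability vector $w$. Put $\Lambda(x,r)=\sum_{j,h}w(j,h)\,\bar h(q_j(x)/r)$.
> 2. Find a constant $c$ and a distribution $R_t$ whose density $r_t$ vanishes where $q_{\rm avg}=0$ and elsewhere solves
> $$\Lambda(x,r_t(x))+\frac{q_{\rm avg}(x)}{n\,r_t(x)}=c .$$
> 3. For each $(j,h)$, put $v=q_j/r_t$, with $0/0=0$, and
> $$Y_t=\bar h(v(X_t))-\mathbb E_{R_t}[\bar h(v)],\qquad V_t=\overline{h^2}(v(X_t))+\mathbb E_{R_t}[\overline{h^2}(v)].$$
> Update $W(j,h)\gets W(j,h)\,e^{Y_t-2V_t}$.
>
> **Return** $\hat R=\frac1n\sum_tR_t$.

**Proposition 4.1.** Algorithm 1 is well defined and satisfies Theorem 1.3 for finite classes.

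The algorithm never optimizes over tests, and Step 2 is a monotone scalar equation at each $x$. The logarithm of $W(j,h)$ is a sum over bins $i$ of terms that depend on $h$ only through $h(i)$. Sums over $\mathcal H$ can therefore be computed by dynamic programming. Also $r_t\le kn\,q_{\rm avg}$, so $R_t$ can be sampled by rejection from the uniform mixture of the candidates. Our guarantees assume that the integrals are computed exactly.

**Learning with a class of finite pseudo-dimension.** Such a class need not have a finite cover, and its likelihoods can be unbounded. We use one sample to find the relevant scale of the densities, and a second to discretize the class at that scale. Let $\rho=C_1(d\log n+\log(1/\delta))/n$ for a sufficiently large absolute constant $C_1$.

> **Algorithm 2: Reduction to a finite class**
>
> **Input:** class $\mathcal Q$; independent samples $X_1,\dots,X_n$ and $X'_1,\dots,X'_n$.
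>
> 1. Call $q\in\mathcal Q$ *undominated on* $I\subseteq[n]$ if every $q'\in\mathcal Q$ has $q'(X_i)>n^2q(X_i)$ for at most $2+n\rho$ indices $i\in I$.
> 2. For each $I$ that has an undominated density, let $q_I$ be the first one. Put $u=\sum_Iq_I$.
> 3. Let $s_j=n^{-2}2^{-n}(1-1/n)^{-j}$ for $j=0,\dots,J$, where $J$ is the least index with $s_J\ge2n^2$.
> 4. **Return** one density for each pattern $\big(\mathbb 1[q(X_i')>s_j\,u(X_i')]\big)_{i,j}$ that occurs in $\mathcal Q$.

**Proposition 4.2.** Algorithm 2 returns $n^{O(d)}$ densities. For every $P$ and $Q\in\mathcal Q$, with probability at least $1-\delta/2$ one of them, $Q^\circ$, satisfies $(P,Q^\circ)\preceq_{O(\rho)}(P,Q)$.

To obtain Theorem 1.3, split the data into three equal parts. Run Algorithm 2 on the first two. Then run Algorithm 1 on the third, with the returned densities as candidates.

## 5 Applications

Each application now reduces to an inequality about stratified triples.

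### 5.1 Representation of Rare Groups

Suppose that some candidate satisfies $\mathbb E_P[f]\le\gamma\,\mathbb E_Q[f]+\zeta$ for all tests. Equivalently, its hockeystick divergence of order $\gamma$ is at most $\zeta$.

**Theorem 5.1.** Let $\gamma\ge1$, $\zeta\in[0,1)$, $g(\alpha)=\min\{1,\gamma\alpha+\zeta\}$ and $s=\gamma-1+\zeta$. For $\alpha\in(0,1]$,

$$Tg(\alpha)=\min\Big\{1,\ \zeta+\frac{\alpha+\sqrt{\alpha^2+4s\alpha}}2\Big\}.$$

*Proof.* Take a stratified triple for which $g$ is an IPB, and a test $f$. There is a measure $N\le\min(P,\gamma Q)$ of mass $1-\zeta$. Put

$$b_G=\int_Gf\,dN,\qquad s_G=\gamma Q(G)-N(G)\geq 0 .$$

Then $\sum_Gs_G=s$, and $b=\sum_Gb_G$ is at least $\mathbb E_P[f]-\zeta$. If $b_G>0$, then

$$\int_Gf\,dR=\frac{P(G)}{\gamma Q(G)}\int_G\gamma f\,dQ\ \ge\ \frac{N(G)\,b_G}{N(G)+s_G}\ \ge\ \frac{b_G^2}{b_G+s_G}.$$

By Cauchy–Schwarz, $\mathbb E_R[f]\ge b^2/(b+s)$. Solving for $b$ gives the upper bound.

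For equality, take $b\in(0,1-\zeta]$ and the following triple, deleting any null group.

| Group | $P$ | $Q$ | $R$ |
|---|---|---|---|
| $\{x_0,y_0\}$ | $(\zeta,0)$ | $(0,0)$ | $(0,\zeta)$ |
| $\{x_1,y_1\}$ | $(b,0)$ | $(b,s)/\gamma$ | $(b,s)\,b/(b+s)$ |
| $\{x_2\}$ | $1-\zeta-b$ | $(1-\zeta-b)/\gamma$ | $1-\zeta-b$ |

The set $\{x_0,x_1\}$ has mass $\zeta+b$ under $P$ and mass $b^2/(b+s)$ under $R$. ∎

For $\zeta=0$, the best candidate gives a group of real prevalence $\beta$ a mass of at least $\beta/\gamma$. The mass that a learned model can guarantee with unlimited data is exactly

$$\frac{\beta^2}{\beta+\gamma-1}.$$

The guarantee thus changes from linear to quadratic once the group is smaller than the misspecification $\gamma-1$.

### 5.2 Sharp Oracle Inequalities

Four standard divergences, scaled to $[0,1]$, have the form $D_K(P\,\|\,Q)=1-\int K(p,q)$.

| Divergence | $K(p,q)$ |
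|---|---|
| Total variation | $\min(p,q)$ |
| Squared Hellinger | $\sqrt{pq}$ |
| Le Cam (triangular) | $2pq/(p+q)$ |
| Jensen–Shannon, in bits | $\frac12[(p+q)\log_2(p+q)-p\log_2p-q\log_2q]$ |

Each $K$ is symmetric, homogeneous of degree one, and concave and non-decreasing in each argument, with $K(1,1)=1$ and $K(p,0)=0$.

Each is also a positive semidefinite kernel (see Hein and Bousquet, 2005). For the last two, this follows from $1/(p+q)=\int_0^\infty e^{-tp}e^{-tq}\,dt$, since the Jensen–Shannon kernel is a positive multiple of $\int_0^p\int_0^q(x+y)^{-1}\,dy\,dx$.

**Lemma 5.2.** For every kernel with these properties and every stratified triple,

$$1-D_K(P\,\|\,R)\ge\big(1-D_K(P\,\|\,Q)\big)^2 .$$

*Proof.* Fix a group $G$. Let $\nu=R(\cdot\mid G)$, and let $\ell=P/R$ on the support of $\nu$, so that $\sum_y\nu_y\ell_y\le1$. Put $A_G=\sum_x\nu_xK(\ell_x,1)$. Cauchy–Schwarz in the feature space of $K$, followed by Jensen's inequality in $y$, gives

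$$\Big(\sum_x\nu_xK(\ell_x,v_G)\Big)^2\le K(v_G,v_G)\sum_{x,y}\nu_x\nu_yK(\ell_x,\ell_y)\le v_GA_G .$$

Points with $R=0$ have $Q=0$, and contribute nothing to either sum of kernel values. Since $\sum_GR(G)v_G=1$,

$$1-D_K(P\,\|\,Q)\le\sum_GR(G)\sqrt{v_GA_G}\le\Big(\sum_GR(G)A_G\Big)^{1/2}=\big(1-D_K(P\,\|\,R)\big)^{1/2}.\qquad∎$$

**Theorem 5.3.** On the event of Theorem 1.3, the following hold simultaneously.

1. For each of the four divergences, with $\Delta=D_K(P\,\|\,Q)$,
$$D_K(P\,\|\,\hat R)\le2\Delta-\Delta^2+O(\sqrt\tau).$$
2. For the squared Hellinger, Le Cam and Jensen–Shannon divergences,
$$\sqrt{D_K(P\,\|\,\hat R)}\le\sqrt{2\,D_K(P\,\|\,Q)}+O(\sqrt\tau).$$
3. For the Rényi divergence $D_a$ of order $a\in(0,1)$,
$$D_a(P\,\|\,\hat R)\le\tfrac1a\,D_a(P\,\|\,Q)+o(1),$$
where the last term vanishes as $\tau\to0$ for fixed $a$ and bounded $D_a(P\,\|\,Q)$.

None of the factors $2$, $\sqrt2$ and $1/a$ can be lowered by any estimator. For total variation and squared Hellinger distance, the bound $2\Delta-\Delta^2$ is optimal at every $\Delta\in(0,1)$. For Rényi orders $a>1$, no finite factor is achievable.

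For example, Gaussians on $\mathbb R^m$ have pseudo-dimension $O(m^2)$. Using those with rational parameters, we get for every $P$, with high probability,

$$H(P,\hat R)\le\sqrt2\inf_{Q\text{ Gaussian}}H(P,Q)+\tilde O(m/\sqrt n).$$

## 6 Related Work

For total variation, the minimum distance estimate has factor $3$ when the sets $\{q>q'\}$ have finite VC dimension (Yatracos, 1985; Devroye and Lugosi, 2001). That dimension is at least the pseudo-dimension, as one sees by comparing two densities with complementary patterns on a shattered set. Our results therefore cover these classes.

Bousquet et al. (2019) obtained factor $2$ for finite classes, and Bousquet et al. (2021) did so with nearly optimal sample size. Chan et al. (2014) proved the matching lower bound. Our lower bound uses their idea of hiding structure that a sample without collisions cannot detect.

Recent work gives sample-optimal and fast hypothesis selection in total variation (Zou, 2026; Kale et al., 2026; Aamand et al., 2026). It uses weighted medians, multiplicative weights and normalized proxy distributions, and is the closest precedent for Algorithm 1. For finite classes in total variation, those sample bounds avoid our additive $\log^2n$ term.

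For Hellinger distance, robust tests (Birgé, 1983) and $\rho$-estimators (Baraud et al., 2017) give constant factors. The latter also handle classes of finite pseudo-dimension. Chen et al. (2025) give tournament guarantees for the coverage of misspecified language models, a criterion close to that of Section 5.1. To our knowledge, the optimal factor was not previously known for the Hellinger, Le Cam or Jensen–Shannon divergences, or for Rényi orders below one.

Choosing a forecast that neutralizes a mixture of bets is defensive forecasting (Vovk et al., 2005). The variance correction in our weights follows second-order expert algorithms (Cesa-Bianchi et al., 2007). Omnipredictors (Gopalan et al., 2022) use calibration to serve many losses at once in supervised learning. The new ingredients here are the characterization by post-stratification and its reduction to the one-sided condition (2).

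## 7 Concluding Remarks

For worst-case guarantees, one need not choose a regular divergence, or a point on the IPB, before fitting a model. The same estimate is optimal for all of them.

**Rates.** When $P\in\mathcal Q$, Theorem 5.3 gives $H^2(P,\hat R)=O(\tau)$. This matches the standard minimax rate $(\log k)/n$ when $\log k\ge\log^2n$. We do not know whether the $\log^2n$ term can be removed.

**KL divergence.** By the chain rule, (3) holds for KL with $C=1$, which agrees with the known factor. KL is not regular, so our upper bound does not itself give a KL guarantee.

**Scope.** The estimate need not belong to $\mathcal Q$. The lower bound is a worst case over classes, and a particular class may allow better guarantees. Our bounds apply to every family of bounded tests, but they are stated in terms of the candidate's IPB over all such tests. We have not treated a benchmark measured on a restricted family.

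## References

- A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.
- Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- O. Bousquet, M. Braverman, K. Efremenko, G. Kol, S. Moran. Statistically near-optimal hypothesis selection. *FOCS*, 2021.
- O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
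- S.-O. Chan, I. Diakonikolas, R. Servedio, X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. *NeurIPS*, 2014.
- F. Chen et al. The coverage principle: how pre-training enables post-training. arXiv:2510.15020, 2025.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. *ITCS*, 2022.
- M. Hein, O. Bousquet. Hilbertian metrics and positive definite kernels on probability measures. *AISTATS*, 2005.
- S. Kale, A. Shaeiri, K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.
- B. Kulynych, S. Asoodeh. Integral probability boundaries. arXiv:2610.38036, 2026.
- L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.
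- F. Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Trans. Inf. Theory*, 2000.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- Y. Yang. Mixing strategies for density estimation. *Ann. Statist.*, 2000.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
- L.-Y. Zou. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.

## Appendix A: Omitted Proofs

### A.1 Proofs for Section 2

*Proof of Corollary 2.2.* If $H^2(A,B)\le\tau$, data processing gives $\mathbb E_A[f]\le\Phi_\tau(\mathbb E_B[f])$. Hence, if $(A,B)\preceq_\tau(A',B')$ and $g$ is an IPB of the second pair, then $g^\tau$ is an IPB of the first. Applying this twice in Theorem 1.3 proves that $(T[g^\tau])^\tau$ is an IPB of $P$ w.r.t. $\hat R$.

For part 2, apply Theorem 1.4 to a triple that nearly attains $Tg(\alpha)$, and pull its test back through the kernel.

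It remains to prove convergence. A tight IPB is a Neyman–Pearson ROC curve. It is therefore concave and continuous on $[0,1]$, with $g(\alpha)\ge\alpha$. Thus $g^\tau\le g+\eta$, where $\eta>0$ tends to zero with $\tau$.

Let $(P,Q,R)$ be a stratified triple with IPB $g^\tau$. Define $F(\emptyset)=0$ and $F(A)=g(Q(A))$ for other sets $A$. This function is monotone and submodular. We use two facts about polymatroids (Edmonds, 1970):

- The largest mass of a measure $N\le P$ that is bounded by $F$ on every set is $\min_A[F(A)+P(A^c)]$.
- Every measure bounded by $F$ lies below another such measure whose mass is the value of $F$ on the whole set.

Here the minimum is at least $1-\eta$, and $F$ equals $1$ on the whole set. We obtain a distribution $P_1\le F$ with $\mathrm{TV}(P,P_1)\le\eta$. Integrating over the level sets of a test and using concavity shows that $g$ is an IPB of $P_1$ w.r.t. $Q$. The same holds for $P_2=(1-\eta)P_1+\eta Q$.

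Put $R_2=\sum_GP_2(G)R(\cdot\mid G)$. After deleting null groups, $(P_2,Q,R_2)$ is stratified. Both $\mathrm{TV}(P,P_2)$ and $\mathrm{TV}(R,R_2)$ are at most $2\eta$. Therefore

$$Tg(\alpha)\le T[g^\tau](\alpha)\le Tg(\min\{1,\alpha+2\eta\})+2\eta .$$

Finally, a weighted disjoint union of stratified triples with IPB $g$ is again such a triple, because $g$ is concave. So $Tg$ is concave and non-decreasing, and hence continuous on $(0,1]$. Convergence follows. ∎

*Proof of Corollary 2.3.* Suppose that (3) holds, and fix a nearly optimal $Q$. Theorem 1.3 and regularity give

$$D(P\,\|\,\hat R)\le D(P'\,\|\,R')+o(1)\le C\,D(P'\,\|\,Q')+o(1)\le C\,D(P\,\|\,Q)+o(1),$$

uniformly in $P$. If a triple violates (3), Theorem 1.4 with small $\varepsilon$ gives a class on which every estimator violates (1) by a fixed amount.

A bounded $f$-divergence equals $\int\psi(p,q)$, where $\psi$ is homogeneous of degree one and continuous on $[0,\infty)^2$. For every $\eta>0$, such a function is within $\eta(p+q)$ of a Lipschitz homogeneous function. This proves regularity.

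For the last claim, note that a stratified triple satisfies (2) with equality. By Lemma 2.1 we may assume that its groups have at most two points. Fix each $v_G$ and the conditional laws of $P$ and $R$ in each group. Then $D(P\|R)-C\,D(P\|Q)$ is linear in the weights $w_G=P(G)\geq 0$. The weights are subject to two equations, $\sum w_G=1$ and $\sum w_Gv_G=1$. Some maximizer therefore has at most two non-zero weights. ∎

### A.2 Analysis of Algorithm 1

We first show that the forecast exists and neutralizes the bets.

**Lemma A.1.** Step 2 has a solution, and it satisfies $q_{\rm avg}/n\le r_t\le kn\,q_{\rm avg}$. For every value of $X_t$,

$$\sum_{j,h}w(j,h)\,Y_t(j,h)\le1/n .$$

*Proof.* Let $\Lambda_0=\sum w(j,h)h(0)$. We have $\Lambda(x,r)\ge\Lambda_0$, with equality when $r\ge kn\,q_{\rm avg}(x)$.

If $q_{\rm avg}(x)>0$, the left side of the equation in Step 2 is continuous in $r$ and decreases strictly from $\infty$ to $\Lambda_0$. Each $c>\Lambda_0$ therefore has a unique solution $r^{c}(x)$, and

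$$r^c(x)\le q_{\rm avg}(x)\max\Big\{kn,\ \frac1{n(c-\Lambda_0)}\Big\}.$$

By dominated and monotone convergence, $\int r^c\,d\mu$ is continuous in $c$ and decreases from $\infty$ to $0$. Choose $c$ so that it equals $1$.

Write $\Lambda_t(x)=\Lambda(x,r_t(x))$, with $\Lambda_t=\Lambda_0$ where $q_{\rm avg}=0$. Then $\Lambda_t\le c$ everywhere. Integrating the equation against $R_t$ gives $\mathbb E_{R_t}[\Lambda_t]=c-1/n$. Hence

$$\sum_{j,h} w(j,h)\,Y_t(j,h)=\Lambda_t(X_t)-\mathbb E_{R_t}[\Lambda_t]\le1/n .$$

The same identity gives $c-\Lambda_0\ge1/n$ and $c-\Lambda_t\le1/8+1/n\le1$. These imply the upper and lower bounds on $r_t$. ∎

The theorem is trivial when $\tau\ge1$, so assume that $n\ge5$ and $\log k\le n$. The number $L=k|\mathcal H|$ of bettors satisfies

$$\log L\le\log k+(2\log_2n+3)\log(M+2)=\log k+O(\log^2n).$$

Set $\varepsilon_n=(1+2\log L+\log(1/\delta))/n$.

For a candidate $Q=Q_j$, define three distributions of $(t,x,\xi)\in[n]\times\mathcal X\times[0,1)$. In each, $t$ and $\xi$ are independent and uniform. Given these, $x$ has law $P$ under $\tilde P$, law $Q$ under $\tilde Q$, and law $R_t$ under $\tilde R$.

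Write $v=q_j(x)/r_t(x)$, $b=b(v,\xi)$ and $S=\tilde P+\tilde R$. By Lemma A.1, $\tilde Q=v\tilde R$ and $v\le kn$. In particular, the clipping at $M$ is never active.

**Lemma A.2.** With probability at least $1-\delta$, for every $j$ and every $h\in\mathcal H$,

$$\int h(b)\,d(\tilde P-\tilde R)-8\int h(b)^2\,dS\le\varepsilon_n. \tag{4}$$

*Proof.* Put $Z_t=Y_t-2V_t$. We have $|Y_t|\le1/8$ and $V_t\le1/128$. Jensen's inequality gives $Y_t^2\le2V_t$, so

$$e^{Z_t}\le e^{Y_t-Y_t^2}\le1+Y_t .$$

By Lemma A.1, the total weight grows by a factor of at most $1+1/n$ per round. Thus $\sum_tZ_t\le1+\log L$ for every bettor.

Let $\mathbb E_t$ denote expectation given $X_1,\dots,X_{t-1}$. The product $\prod_te^{-Z_t}/\mathbb E_t[e^{-Z_t}]$ has mean one. By Markov's inequality and a union bound, with probability at least $1-\delta$ every bettor satisfies

$$-\sum_t\log\mathbb E_t[e^{-Z_t}]\le\sum_tZ_t+\log(L/\delta)\le n\varepsilon_n .$$

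Also $e^{-Z_t}\le1-Z_t+Z_t^2$ and $Z_t^2\le2Y_t^2+8V_t^2\le6V_t$. Hence $-\log\mathbb E_t[e^{-Z_t}]\ge\mathbb E_t[Y_t-8V_t]$. The average of the last expression over $t$ is the left side of (4). ∎

*Proof of Proposition 4.1.* We work on the event of Lemma A.2 and fix $j$. We will perturb the three distributions so that (2) holds exactly.

**Passing to a finite space.** Partition the extended space by the values of $b$ and $\lfloor n\,d\tilde P/dS\rfloor$, and discard the cells of $S$-mass zero. Let $P_0,Q_0,R_0$ be the induced distributions on the cells. Drawing $(t,\xi)$ and reporting the cell of $(t,x,\xi)$ shows that

$$(P_0,Q_0)\preceq(P,Q).$$

Conversely, send each cell to a draw from $S$ conditioned on that cell. The densities $d\tilde P/dS$ and $d\tilde R/dS$ vary by at most $1/n$ within a cell. This kernel therefore recovers $\tilde P$ and $\tilde R$ up to total variation $1/n$. Projecting onto $x$ gives

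$$(P,\hat R)\preceq_{1/n}(P_0,R_0).$$

**Perturbing $Q$.** Put $\underline v(0)=0$ and $\underline v(b)=e^{(b-1)/n}/n$ for $b\ge1$. The definition of the bins gives

$$0\le v-\underline v(b)\le 2(v+1)/n .$$

So the measure $\underline v(b)R_0$ lies below $Q_0$ and has mass at least $1-4/n$. Its normalization $Q_1$ satisfies $\mathrm{TV}(Q_0,Q_1)\le4/n$. Moreover, $Q_1$ is $R_0$ times a strictly increasing function of $b$.

**Perturbing $P$.** On the bins of positive $S$-mass, let

$$y(i)=\frac{P_0(b=i)-R_0(b=i)}{S(b=i)}\in[-1,1].$$

Let $\hat y$ be the non-decreasing least-squares fit to $y$ with weights $S(b=i)$, and call its level sets *blocks*. On each block, $\hat y$ equals the weighted mean of $y$. On a final segment of a block, the weighted mean of $y$ is at most this value, since otherwise raising the fit slightly on that segment would reduce the error. For a final segment $U$ of a block $B$, this rearranges to

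$$P_0(U)\,R_0(B)\le R_0(U)\,P_0(B). \tag{5}$$

Round $\hat y$ toward zero to a function $z$ with values in $\{0\}\cup\{\pm2^{-i}:0\le i\le\lfloor\log_2n\rfloor\}$. Then $\hat yz\ge z^2$ and $\hat y^2\le4z^2+4/n^2$.

Extended monotonically to the empty bins, $z/16$ belongs to $\mathcal H$. It is constant on blocks, so (4) gives

$$\varepsilon_n\ge\int\Big(\frac{\hat yz}{16}-\frac{z^2}{32}\Big)dS\ge\frac1{32}\int z^2\,dS .$$

Define $P_1=R_0(B)\,P_0(\cdot\mid B)$ on each block $B$, taking $P_1=R_0$ on $B$ if $P_0(B)=0$. Then

$$H^2(P_0,P_1)=\frac12\sum_B\Big(\sqrt{P_0(B)}-\sqrt{R_0(B)}\Big)^2\le\frac12\int\hat y^2\,dS\le64\varepsilon_n+\frac4{n^2}.$$

By (5) and $P_1(B)=R_0(B)$, we have $P_1(b\ge i)\le R_0(b\ge i)$ for every $i$.

**Conclusion.** The triple $(P_1,Q_1,R_0)$ satisfies (2). Lemma 2.1 gives a stratified triple with

$$(P',Q')\preceq(P_1,Q_1)\preceq_{O(\varepsilon_n)}(P_0,Q_0)\preceq(P,Q),$$

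$$(P,\hat R)\preceq_{1/n}(P_0,R_0)\preceq_{O(\varepsilon_n)}(P_1,R_0)\preceq(P',R').\qquad∎$$

### A.3 Analysis of Algorithm 2

We use a consequence of the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Fix a countable class of sets of VC dimension at most $d$, and let $P_n$ be the empirical measure. With probability at least $1-\delta/6$, every set $A$ in the class satisfies

$$P(A)\le2P_n(A)+\rho\qquad\text{and}\qquad P_n(A)\le2P(A)+\rho. \tag{6}$$

For any fixed function $\sigma$, the sets $\{q'>\sigma\}$ with $q'\in\mathcal Q$ have VC dimension at most $d$. This remains true after taking complements or intersecting with a fixed set. We apply (6) to three such classes.

*Proof of Proposition 4.2.* Since $J=O(n^2)$, Sauer's lemma bounds the number of patterns by $(n(J+1)+1)^d=n^{O(d)}$.

Let $q$ be the density of $Q$. Let $p$ be the density of the absolutely continuous part of $P$, and set $p=\infty$ on a $\mu$-null set that carries the singular part. For every non-negative integrable $\varphi$ and every $c>0$,

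$$P(\varphi>c\,p)\le\frac1c\int\varphi\,d\mu. \tag{7}$$

Put $E=\{q>p/n\}$, so that $Q(E^c)\le1/n$.

**The first sample finds the scale.** Let $I=\{i:X_i\in E\}$. If $i\in I$ and $q'(X_i)>n^2q(X_i)$, then $q'(X_i)>np(X_i)$. By (7) and by (6) for the sets $\{q'>np\}$, there are at most $2+n\rho$ such indices for each $q'$. Thus $q$ is undominated on $I$, and $q_I$ exists.

As $q_I$ is undominated on $I$, at most $2+n\rho$ sample points lie in $E\cap\{q_I\le q/(2n^2)\}$. By (6) for the sets $E\cap\{q'\le q/(2n^2)\}$, this set has $P$-mass $O(\rho)$.

We have $u\ge q_I$ and $\int u\,d\mu\le2^n$, so (7) gives $P(u>n2^np)\le1/n$. Therefore

$$E'=E\cap\{s_0u<q<2n^2u\}\qquad\text{satisfies}\qquad P(E\setminus E')=O(\rho).$$

**The second sample finds a representative.** For $x\in E'$, let $\sigma(x)$ be the largest of the numbers $s_ju(x)$ that is strictly below $q(x)$. Then $\sigma\ge(1-1/n)q$ on $E'$. Neither $E'$ nor $\sigma$ depends on the second sample.

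Let $q^\circ$ be the returned density with the same pattern as $q$. No point of the second sample lies in $E'\cap\{q^\circ\le\sigma\}$. By (6), this set has $P$-mass at most $\rho$. Hence $A=E'\cap\{q^\circ>\sigma\}$ satisfies

$$P(E\setminus A)=O(\rho),\qquad Q^\circ\ge(1-1/n)\,Q|_A .$$

**The kernel.** Keep $x$ if $x\notin E$, and keep it with probability $1-1/n$ if $x\in A$. In all other cases, replace it by a draw from the normalization of $Q^\circ-(1-1/n)Q|_A$.

This kernel moves $P$ by $O(\rho)$ in total variation. It sends $Q$ to within $Q(E^c)\le1/n$ of $Q^\circ$. ∎

### A.4 Proof of the Lower Bound

*Proof of Theorem 1.4.* Let the triple $(P',Q',R')$ live on the finite set $\mathcal Y$, and let $\mathbb T=\mathbb R/\mathbb Z$.

**The class.** Partition $\mathbb T$ into arcs $I_G$ of length $R'(G)$. For each group $G$, partition another copy of $\mathbb T$ into Borel sets $J_y$, $y\in G$, of measure $R'(y\mid G)$. If this measure is zero, let $J_y$ be a single point.

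Fix a large integer $m$, and let $\mathcal X=[m]\times\mathbb T\times[0,1)$. Given an integer $N$, cut the last coordinate into $N$ equal intervals and identify it with $[N]\times\mathbb T$. We write a point as $(i,s,l,z)$.

Take shifts $\theta\in\{0,\frac1m,\dots,\frac{m-1}m\}^m$ and $\omega\in\mathbb T^N$. The *type* of $(i,s,l,z)$ is the element $y\in G$ for which

$$s+\theta_i\in I_G\qquad\text{and}\qquad z+\omega_l\in J_y .$$

Consider the kernel that, given $y\in G$, draws $i$ and $l$ uniformly, and then draws $s\in I_G-\theta_i$ and $z\in J_y-\omega_l$ uniformly. Let $P_{\theta,\omega}$ and $Q_\theta$ be the images of $P'$ and $Q'$. Then $(P_{\theta,\omega},Q_\theta)\preceq(P',Q')$.

Whenever $Q'(G)>0$, we have $Q'(\cdot\mid G)=R'(\cdot\mid G)$. Under $Q_\theta$, the last coordinate is therefore uniform and independent of $(i,s)$. So $Q_\theta$ depends on neither $\omega$ nor $N$. Let $\mathcal Q$ consist of these at most $m^m$ distributions.

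**The sample hides the shifts.** Draw $\theta$ and $\omega$ uniformly, and then draw $n$ samples from $P_{\theta,\omega}$. Since $P'(G)=|I_G|$, the coordinates $(i,s,l)$ of the samples are uniform whatever the shifts are.

With probability at least $1-n^2/N$, the sampled values of $l$ are distinct. In that case each sampled $z$ is shifted by its own uniform variable $\omega_l$. Conditionally on such a sample and on the estimator's randomness, $\hat R$ is fixed, while all $\theta_i$ and all unsampled $\omega_l$ remain independent and uniform.

**The types under the estimate.** Call a point *exceptional* if its value of $l$ was sampled, or if its value of $i$ or of $l$ has $\hat R$-marginal above $m^{-1/2}$. Let $\kappa$ send an exceptional point to a fresh draw from $R'$, and every other point to its type.

Under $P_{\theta,\omega}$ the type has law $P'$, and $i$ and $l$ are uniform. Hence

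$$\mathrm{TV}(\kappa P_{\theta,\omega},P')\le\frac{n+\sqrt m}N+\frac1{\sqrt m}.$$

A fixed non-exceptional point has type $y\in G$ with conditional probability $\Pr[s+\theta_i\in I_G]\,R'(y\mid G)$. This is within $1/m$ of $R'(y)$. So the conditional mean of $\kappa\hat R(y)$ is also within $1/m$ of $R'(y)$.

Changing one shift changes $\kappa\hat R(y)$ by at most the $\hat R$-marginal of its index, and not at all if that marginal exceeds $m^{-1/2}$. The squares of these bounds sum to at most $2m^{-1/2}$. By the Efron–Stein inequality, the conditional variance of $\kappa\hat R(y)$ is at most $m^{-1/2}$. Thus, conditionally,

$$\mathbb E\big[\mathrm{TV}(\kappa\hat R,R')\big]\le|\mathcal Y|\,(m^{-1}+m^{-1/4}).$$

Choose $m$ large in terms of $\varepsilon$ and $|\mathcal Y|$, and then $N$ large in terms of $m$, $n$ and $\varepsilon$. By Markov's inequality, both distances are at most $\varepsilon$ with probability at least $1-\varepsilon$. Some fixed pair $(\theta,\omega)$ attains at least this probability. Since $H^2\le\mathrm{TV}$, the theorem follows. ∎

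### A.5 Proofs for Section 5

*Proof of Theorem 5.3.* **Upper bounds.** Apply Lemma 5.2 to the triple from Theorem 1.3. Each of the four divergences satisfies data processing, so it remains to account for the Hellinger perturbations.

For total variation, use $\mathrm{TV}\le\sqrt2H$. For the other three, $\sqrt{D_K}$ satisfies the triangle inequality because $K$ is positive semidefinite, and $D_K\le2H^2$ (Topsøe, 2000). A perturbation of squared Hellinger size $\tau$ thus changes $\sqrt{D_K}$, and hence $D_K$, by $O(\sqrt\tau)$. This proves parts 1 and 2.

For part 3, let $A_a(P,Q)=\int p^aq^{1-a}$, so that $D_a=\frac1{a-1}\log A_a$. In a stratified triple, put $m_G=A_a(P(\cdot\mid G),R(\cdot\mid G))\le1$. By Hölder's inequality,

$$A_a(P,Q)=\sum_GP(G)^aQ(G)^{1-a}m_G\le\Big(\sum_GP(G)\,m_G^{1/a}\Big)^a\le A_a(P,R)^a .$$

The divergence $1-A_a$ is a bounded $f$-divergence, and hence regular. Theorem 1.3 gives $A_a(P,\hat R)\ge A_a(P,Q)^{1/a}-o(1)$. Taking logarithms proves part 3.

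**Optimality.** All the divergences considered satisfy data processing and are lower semicontinuous on a finite space. By Theorem 1.4, it suffices to exhibit stratified triples.

For total variation, use the triple from Theorem 5.1 with $\gamma=1$, $\zeta=\Delta$ and $b=1-\Delta$. It has $\mathrm{TV}(P,Q)=\Delta$ and $\mathrm{TV}(P,R)=1-(1-\Delta)^2$.

For the other factors, use the groups $\{1,2\}$ and $\{3\}$ with

$$P=(\beta,0,1-\beta),\qquad Q=(0,0,1),\qquad R=(0,\beta,1-\beta).$$

Here $A_a(P,Q)=(1-\beta)^a$ and $A_a(P,R)=1-\beta$. This settles the Rényi divergences of order $a<1$ and, with $a=\frac12$, the Hellinger distance. For the Le Cam and Jensen–Shannon divergences,

$$D_K(P\,\|\,R)=\beta,\qquad D_K(P\,\|\,Q)=1-K(1-\beta,1)=\beta/2+o(\beta).$$

Finally, let $a>1$. Keep the same groups and the same $P$, put $\eta=\beta^{a/(a-1)}$, and take

$$Q=\tfrac12(\eta,\ 1-\eta,\ 1),\qquad R=(\beta\eta,\ \beta(1-\eta),\ 1-\beta).$$

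Then $A_a(P,Q)\le2^a$, whereas $A_a(P,R)\ge\beta^{1-a}\to\infty$ as $\beta\to0$. ∎
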